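# Independent trajectories from one run of a particle filter: the capacity of backward sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** After reweighting, two backward trajectories of a particle filter that never meet behave like two independent draws. We ask how many unweighted and jointly independent draws from the smoothing distribution a single run can supply. Let $\kappa_t$ be the largest ratio between the asymptotic variance of the Forward Filtering Backward Smoothing estimator at horizon $t$ and the posterior variance of the same functional. For strongly mixing models with Lipschitz densities and any $\alpha<1/\kappa_t$, we select $\lfloor\alpha N\rfloor$ trajectories from a run with $N$ particles, using the backward weights alone. Their joint law is within $C(t+1)e^{-cN}$, in total variation, of that of an i.i.d. sample. The number $\kappa_t$ is bounded in $t$, and the proportion $1/\kappa_t$ cannot be improved. Standard backward simulation stops at order $\sqrt N$. We also find the sharp threshold for rules that know the whole model.

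## 1. Introduction

Sequential Monte Carlo (SMC) methods approximate the posterior distributions of a hidden Markov model by a population of $N$ particles, which is alternately resampled and propagated. Whole trajectories are usually obtained by a backward pass: a terminal particle is chosen, and predecessors are then drawn according to the *backward weights* [11]. Averaging over this pass gives the *Forward Filtering Backward Smoothing* (FFBS) estimator, for which a central limit theorem is available [7, 10].

Trajectories obtained from the same run are dependent, and much work has gone into measuring the resulting error without running the algorithm again [3, 5, 16]. Janati El Idrissi, Le Corff and Petetin [12] do so with pairs of backward trajectories. They show that a suitably weighted pair with no common particle represents the product of two copies of the target. They also estimate the asymptotic variance of the FFBS. Their first result suggests a question that, to our knowledge, has not been considered: *how many independent trajectories can backward sampling extract from one run?* We show that the answer is determined by the variance in their second result.

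Our first contribution is a backward sampler that turns a fixed proportion of the particles into an i.i.d. sample from the joint smoothing distribution, up to a total variation error $C(t+1)e^{-cN}$. Any proportion below $1/\kappa_t$ is attainable, where $N/\kappa_t$ is the effective sample size of the FFBS for its least favourable functional. This proportion does not vanish as $t$ grows, and the error remains small over horizons exponential in $N$.

We next prove that $1/\kappa_t$ is optimal among all procedures whose input is the array of backward weights. A procedure that knows the model has another sharp threshold $1/w_t^*$, where $w_t^*$ is the largest density ratio between a smoothing marginal and the corresponding predictor. The two thresholds can be far apart. A run may thus contain many more independent trajectories than its backward weights allow one to find.

Section 3 recalls the SMC framework and discusses earlier work. Section 4 states the thresholds and describes the sampler. Section 5 relates them to the FFBS and gives an estimator of $\kappa_t$. The proofs are in the appendices.

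## 2. Notations

We write $[a:b]$ for the integers between $a$ and $b$, $[b]:=[1:b]$ and $x_{a:b}:=(x_a,\dots,x_b)$. For a probability measure $\mu$, the mean and variance of $h$ are $\mu(h)$ and $\mathbb V_\mu(h)$. The total variation distance is $\|\mu-\mu'\|:=\sup_A|\mu(A)-\mu'(A)|$. For a function $q$ of two variables, $\mu q(y):=\int\mu(\mathrm dx)q(x,y)$. Given functions $a=(a_0,\dots,a_t)$, we set
$$a^\oplus(x_{0:t}):=\sum_{s=0}^t a_s(x_s).$$
On $\mathbb R^D$, the Euclidean, $\ell^1$ and $\ell^\infty$ norms are $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$, and $e_1,\dots,e_D$ is the canonical basis. The semidefinite order is $\succeq$, and $*$ is convolution on $\mathbb Z^D$.

## 3. Sequential Monte Carlo

### 3.1. Definitions

A model with horizon $t$ consists of an initial density $m_0$, transition densities $m_1,\dots,m_t$ and potentials $g_0,\dots,g_t$. We make the following assumptions.

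**(A1)** The state space $(\mathsf X,d)$ is compact metric. Densities are taken with respect to a non-atomic probability measure $\nu$ with full support.

**(A2)** The functions $\log m_s$ and $\log g_s$ are bounded by $\Lambda$ in absolute value and are $\Lambda$-Lipschitz in each variable.

The boundedness in (A2) is the usual strong mixing condition. We fix $(\mathsf X,d,\nu)$ and write $\mathfrak M_t(\Lambda)$ for the set of these models. For $s\in[t]$, let
$$q_s(x,y):=g_{s-1}(x)m_s(x,y),\qquad \Phi_s(\mu)(\mathrm dy)\propto\mu q_s(y)\,\nu(\mathrm dy).$$
The *predictors* are $\eta_0:=m_0\nu$ and $\eta_s:=\Phi_s(\eta_{s-1})$. The *joint smoothing distribution* is
$$\pi(\mathrm dx_{0:t})\propto m_0(x_0)\prod_{s=1}^tq_s(x_{s-1},x_s)\;g_t(x_t)\;\nu^{\otimes(t+1)}(\mathrm dx_{0:t}).$$
Its marginal at time $s$ is $\pi_s$. The density $w_s:=\mathrm d\pi_s/\mathrm d\eta_s$ is continuous.

### 3.2. Particle filter

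We use the bootstrap filter with multinomial resampling. The particles $\xi_0^{1:N}$ are i.i.d. with law $\eta_0$. Given the past, $\xi_s^{1:N}$ are i.i.d. with law $\Phi_s(\eta_{s-1}^N)$, where $\eta_s^N:=N^{-1}\sum_i\delta_{\xi_s^i}$. The backward weights are
$$\beta_s(i,j):=\frac{q_s(\xi_{s-1}^j,\xi_s^i)}{\sum_{j'}q_s(\xi_{s-1}^{j'},\xi_s^i)}\quad(s\in[t]),\qquad \mathcal W_t^j:=\frac{g_t(\xi_t^j)}{\sum_{j'}g_t(\xi_t^{j'})}.\tag{3.1}$$
A *backward trajectory* is obtained by drawing $K_t$ from $\mathcal W_t$, and then $K_{s-1}$ from $\beta_s(K_s,\cdot)$ for $s=t,\dots,1$. The law of $(\xi_0^{K_0},\dots,\xi_t^{K_t})$ given the particles is the FFBS approximation $\pi^N$ of $\pi$.

### 3.3. Independence in particle filters

The approximate independence of $k$ particles is the subject of propagation of chaos. See [6, Chapter 8] and [4] for trajectories, and [13] for time-uniform results on a single generation. For the usual ways of producing trajectories, $k$ must be $o(\sqrt N)$. Indeed, $k$ conditionally i.i.d. indices in $[N]$ are distinct with probability at most $e^{-k(k-1)/(2N)}$, while independent draws from $\pi$ have no point in common. The law of $k$ standard backward trajectories is therefore at distance at least
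$$1-e^{-k(k-1)/(2N)}$$
from $\pi^{\otimes k}$. The construction of [12], which follows [16], excludes such collisions. It concerns pairs, and it produces a product measure only after weighting by the squared likelihood estimate.

Exact samplers give another route. Plain rejection of whole paths has a yield linear in $N$, but the proportion typically decays exponentially in $t$. Ensemble rejection sampling [8] obtains one exact trajectory from a grid with $N$ points per time, and its acceptance probability is bounded below when $N$ grows linearly with $t$. The method of [15] uses repeated conditional SMC runs. These works do not determine the yield of a given run.

Our proofs borrow several ideas. Converting samples through a sufficient statistic underlies sample amplification [2] and data thinning [9]. That Fisher information limits such conversions belongs to Le Cam's theory of experiments [14], and ratios of Fisher informations appear as conversion rates in quantum information [17]. Lemma B.1 adapts the rejection coupler of [18] and the subcritical recursion of [1].

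## 4. Independent trajectories with backward sampling

### 4.1. Backward samplers

A *backward sampler* of size $k$ is a Markov kernel that takes the array (3.1) as its only input and returns $k$ index paths $K^1,\dots,K^k\in[N]^{t+1}$. The same kernel is used for every model. An *informed selection* is defined in the same way, but may also depend on the model and on the positions of the particles. In both cases we set $X^j:=(\xi_0^{K_0^j},\dots,\xi_t^{K_t^j})$, and the *error* is
$$\big\|\mathrm{Law}(X^1,\dots,X^k)-\pi^{\otimes k}\big\|.$$
The law includes the randomness of the particle filter. Define
$$\kappa_t:=\sup_a\frac{\mathbb V_\pi(a^\oplus)}{\sum_{s=0}^t\mathbb V_{\eta_s}(a_s)},\qquad w_t^*:=\max_{s\in[0:t]}\max_{x\in\mathsf X}w_s(x),\tag{4.1}$$
where the $a_s\in L^2(\eta_s)$ are not all constant.

**Proposition 4.1.** *Every model in $\mathfrak M_t(\Lambda)$ satisfies $1\le w_t^*\le\kappa_t\le2e^{8\Lambda}$.*

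### 4.2. Sharp thresholds

From now on, $k=\lfloor\alpha N\rfloor$.

**Theorem 4.2.** *Let $\alpha>0$ and $\delta\in(0,1)$. There exist $c,C>0$, depending only on $(\mathsf X,d,\nu,\Lambda,\alpha,\delta)$, such that the following hold for all $t$ and $N$.*

*(i) There is a backward sampler of size $k$ whose error is at most $C(t+1)e^{-cN}$ for every model in $\mathfrak M_t(\Lambda)$ with $\alpha\kappa_t\le1-\delta$.*

*(ii) There is an informed selection of size $k$ with the same error bound for every model in $\mathfrak M_t(\Lambda)$ with $\alpha w_t^*\le1-\delta$.*

The proof is in Section A.3. In particular, the error is at most $\epsilon$ as soon as $N\ge c^{-1}\log\{C(t+1)/\epsilon\}$. The next result, proved in Section A.4, shows that neither threshold can be raised, even at a fixed horizon and even if the error is only required to tend to zero.

**Theorem 4.3.** *Fix $t$ and a model $\mathfrak m\in\mathfrak M_t(\Lambda')$, with $\Lambda'<\Lambda$.*

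*(i) Suppose that $\alpha\kappa_t>1$, and let $0<c_0<\frac12\|\mathcal N(0,1)-\mathcal N(0,\alpha\kappa_t)\|$. There is a curve $(\mathfrak m_\theta)_{|\theta|<\theta_0}$ in $\mathfrak M_t(\Lambda)$, continuous in the uniform norm and with $\mathfrak m_0=\mathfrak m$, along which every sequence of backward samplers of size $k$ has errors $\mathcal E_N(\theta)$ satisfying*
$$\limsup_{N\to\infty}\mathcal E_N(\theta)\ge c_0\quad\text{for almost every }\theta.$$

*(ii) If $\alpha w_t^*>1$, the error of every sequence of informed selections of size $k$ tends to $1$.*

Part (i) involves a family of models because a sampler could have been designed for one particular model.

*Remark 4.4.* Our results leave open the boundary cases $\alpha\kappa_t=1$ and $\alpha w_t^*=1$. For rules with intermediate information, such as the filter weights before time $t$, they only place the threshold between $1/\kappa_t$ and $1/w_t^*$.

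### 4.3. Construction of the sampler

The mechanism is easiest to see on a finite state space. Let $S$ count the available particles by time and state, and let $T$ be the same count for $k$ independent trajectories. Suppose that $S$ has the law of $T$ plus an independent remainder. The unknown state probabilities act on both counts through the same exponential tilt. The conditional law of $T$ given $S$ can then be taken free of the unknown probabilities, and so it can be simulated.

Such a decomposition requires $\mathrm{Cov}\,S\succeq\mathrm{Cov}\,T$, which is the condition $\alpha\kappa_t\le1$. Lemma B.2 shows that the strict inequality is sufficient, up to an exponentially small error. Algorithm 1 reduces the general problem to problems of this type whose dimension is bounded in $t$.

**Algorithm 1** (the parameters are specified in Section A.3).

1. Thin each generation, using the backward weights. The first particles kept form a small *pilot* filter. Given the pilot, the others form independent i.i.d. *streams*, one for each time.
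2. Draw trajectory $j$ exactly at the times $s\equiv j\pmod\ell$. For large $\ell$, this uses a small part of each stream.
3. Partition the state space into cells on which the backward weights are almost constant.
4. In each gap left by Step 2, draw the cells visited by the trajectories conditionally on the available counts. Fill these cells with unused particles.
5. Remove the discretization error by rejection.

The constants in this construction are large. It establishes what can be extracted from a run, and we make no claim about its practical efficiency.

## 5. Application to the FFBS

### 5.1. Effective sample size

For bounded $h$, the variable $\sqrt N\{\pi^N(h)-\pi(h)\}$ converges in law to a centred Gaussian [7, 10]. Its variance, which is the quantity estimated in [12, Section 5], can be written as
$$\mathcal V_t^{\rm FFBS}(h)=\sum_{s=0}^t\eta_s\Big(w_s^2\;\mathbb E_\pi\big[h-\pi(h)\mid X_s=\cdot\,\big]^2\Big).$$
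The effective sample size for $h$ is $N\mathbb V_\pi(h)/\mathcal V_t^{\rm FFBS}(h)$.

**Proposition 5.1.** *We have $\kappa_t=\sup_h\mathcal V_t^{\rm FFBS}(h)/\mathbb V_\pi(h)$, the supremum being over bounded $h$ with $\mathbb V_\pi(h)>0$.*

Thus $N/\kappa_t$ is both the smallest effective sample size of the FFBS and, to first order, the number of independent trajectories that backward sampling can deliver. Any test or confidence statement valid for an i.i.d. sample applies to these trajectories, with its error probability increased by at most $C(t+1)e^{-cN}$.

*Example 5.2.* Let $g_s\equiv1$, and let the hidden chain be stationary and reversible. Let $\varrho$ be the norm of its transition operator on centred functions. Then $w_t^*=1$. The correlation of $a_r(X_r)$ and $a_s(X_s)$ is at most $\varrho^{|r-s|}$, with equality for suitable multiples of an extremal eigenfunction. Hence $\kappa_t$ is the largest eigenvalue of the matrix $(\varrho^{|r-s|})_{0\le r,s\le t}$, and
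$$\kappa_1=1+\varrho,\qquad\lim_{t\to\infty}\kappa_t=\frac{1+\varrho}{1-\varrho}.$$
Almost all the particles can be arranged into independent trajectories. Over long horizons, backward sampling recovers the proportion $(1-\varrho)/(1+\varrho)$.

### 5.2. Estimation of the threshold

Let $I\in\{0,1\}^{N(t+1)}$ indicate the particles visited by one backward trajectory. Define $\kappa_t^N$ as $N$ times the largest eigenvalue of the covariance matrix of $I$ given the particles. This is a function of (3.1) alone.

**Proposition 5.3.** *For fixed $t$, $\kappa_t^N$ converges in probability to $\kappa_t$.*

Both propositions are proved in Section A.5.

## References

[1] K. Anand and M. Jerrum. Perfect sampling in infinite spin systems via strong spatial mixing. *SIAM J. Comput.* 51, 2022.

[2] B. Axelrod, S. Garg, Y. Han, V. Sharan and G. Valiant. On the statistical complexity of sample amplification. arXiv:2201.04315.

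[3] F. Cérou, P. Héas and M. Rousset. Extended variance estimation in Sequential Monte Carlo. arXiv:2612.13796.

[4] H. P. Chan, P. Del Moral and A. Jasra. A sharp first order analysis of Feynman–Kac particle models. arXiv:1411.3800.

[5] H. P. Chan and T. L. Lai. A general theory of particle filters in hidden Markov models and some applications. *Ann. Statist.* 41, 2013.

[6] P. Del Moral. *Feynman–Kac Formulae*. Springer, 2004.

[7] P. Del Moral, A. Doucet and S. S. Singh. A backward particle interpretation of Feynman–Kac formulae. *ESAIM: M2AN* 44, 2010.

[8] G. Deligiannidis, A. Doucet and S. Rubenthaler. Ensemble rejection sampling. arXiv:2001.09188.

[9] A. Dharamshi, A. Neufeld, K. Motwani, L. L. Gao, D. Witten and J. Bien. Generalized data thinning using sufficient statistics. *J. Amer. Statist. Assoc.* 120, 2025.

[10] R. Douc, A. Garivier, E. Moulines and J. Olsson. Sequential Monte Carlo smoothing for general state space hidden Markov models. *Ann. Appl. Probab.* 21, 2011.

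[11] S. J. Godsill, A. Doucet and M. West. Monte Carlo smoothing for nonlinear time series. *J. Amer. Statist. Assoc.* 99, 2004.

[12] Y. Janati El Idrissi, S. Le Corff and Y. Petetin. Variance estimation for Sequential Monte Carlo algorithms: a backward sampling approach. *Bernoulli* 30, 2024. arXiv:2204.01401.

[13] J. Karjalainen, A. Lee, S. S. Singh and M. Vihola. On the forgetting of particle filters. arXiv:2309.08517.

[14] L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

[15] A. Lee, A. Doucet and K. Łatuszyński. Perfect simulation using atomic regeneration with application to Sequential Monte Carlo. arXiv:1407.5770.

[16] A. Lee and N. Whiteley. Variance estimation in the particle filter. *Biometrika* 105, 2018.

[17] I. Marvian. Operational interpretation of quantum Fisher information in quantum thermodynamics. *Phys. Rev. Lett.* 129, 2022.

[18] D. J. Murdoch and P. J. Green. Exact sampling from a continuous state space. *Scand. J. Statist.* 25, 1998.

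## Appendix A. Proofs

### A.1. Preliminaries

Since $\mathbb V_P(h)=\min_zP((h-z)^2)$, probability measures $P,P'$ satisfy
$$P\le CP'\quad\Longrightarrow\quad\mathbb V_P(h)\le C\,\mathbb V_{P'}(h).\tag{A.1}$$

We use the time-uniform deviation inequality for strongly mixing models; see [6, Section 7.4] and [10]. There are $c,C>0$, depending only on $\Lambda$, such that for all $s$, $N$, $u>0$ and $|h|\le1$,
$$\mathbb P\big(|\eta_s^N(h)-\eta_s(h)|>u\big)\le Ce^{-cNu^2}.$$
The functions $\log\mu q_s$ are bounded and Lipschitz, uniformly in $\mu$ and $s$. Applying the inequality on a finite net of $\mathsf X$ therefore gives, for each $u>0$,
$$\mathbb P\Big(\max_{s\in[t]}\sup_y\big|\log\eta_{s-1}^Nq_s(y)-\log\eta_{s-1}q_s(y)\big|>u\Big)\le C_u\,t\,e^{-c_uN}.\tag{A.2}$$

### A.2. Proof of Proposition 4.1

We have $\eta_s(w_s)=1$, and (A2) gives $w_s(x)/w_s(x')\le e^{4\Lambda}$. Hence $1\le w_t^*\le e^{4\Lambda}$.

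In (4.1), take for $a_s$ the indicator of a ball shrinking to $x$, and set the other components to zero. By (A1), the ratio tends to $w_s(x)$. Thus $w_t^*\le\kappa_t$.

Under $\pi$, the coordinates form a Markov chain with kernels $P_s(x,\mathrm dy)\propto m_s(x,y)H_s(y)\nu(\mathrm dy)$, for some positive functions $H_s$. Consequently $P_s(x,\cdot)\ge e^{-4\Lambda}P_s(x',\cdot)$ for all $x,x'$, and $P_s(x,\cdot)\ge e^{-4\Lambda}\pi_s$. With $\varrho=1-e^{-4\Lambda}$, write $P_s=(1-\varrho)\pi_s+\varrho P_s'$. The Markov kernel $P_s'$ maps $\pi_{s-1}$ to $\pi_s$, so it is an $L^2$ contraction. Correlations at lag $n$ are therefore at most $\varrho^n$ in absolute value, and
$$\mathbb V_\pi(a^\oplus)\le\frac{1+\varrho}{1-\varrho}\sum_s\mathbb V_{\pi_s}(a_s)\le2e^{8\Lambda}\sum_s\mathbb V_{\eta_s}(a_s).\qquad\square$$

### A.3. Proof of Theorem 4.2

We first prove (i). All constants below depend only on the parameters listed in the theorem. We may assume that $\alpha\le1$ and, by enlarging $C$, that $N$ exceeds any given constant. A probability or an error is called *negligible* if it is at most $C(t+1)e^{-cN}$. The sampler returns arbitrary indices whenever an instruction cannot be carried out.

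We choose constants $\tau,\ell,\varepsilon,\gamma$, in this order. First fix $\tau\in(0,1/16)$ such that
$$\frac{e^{2\tau}(1-\delta)}{1-8\tau}<1-\frac\delta2.\tag{A.3}$$

**Step 1: independent streams.** Let $L=\lceil\tau N\rceil$, and keep every particle at time $0$. The first $L$ particles kept at time $s$ form the pilot $\mathcal P_s$, with empirical measure $\eta_s^L$. The next $\lfloor(1-4\tau)N\rfloor$ form stream $s$. At time $s\ge1$, keep particle $i$, independently of the others, with probability
$$1\wedge\Big\{e^{-\tau}\frac NL\sum_{j\in\mathcal P_{s-1}}\beta_s(i,j)\Big\}=1\wedge\Big\{e^{-\tau}\,\frac{\eta_{s-1}^Lq_s}{\eta_{s-1}^Nq_s}(\xi_s^i)\Big\}.\tag{A.4}$$
Put $\mu_0=\eta_0$ and $\mu_s=\Phi_s(\eta_{s-1}^L)$.

Suppose that the ratio of functions in (A.4) lies in $[e^{-\tau},e^\tau]$ on all of $\mathsf X$. This event is determined at time $s-1$, and on it (A.4) is rejection sampling. Given the past, the number of particles kept is then binomial with success probability at least $1-2\tau$. Given this number, the particles kept are i.i.d. with law $\mu_s$.

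Extend them to an infinite i.i.d. sequence by fresh draws. From the first time at which the ratio condition fails or too few particles are kept, use fresh draws only. In the resulting *ideal array*, the pilots form exactly a bootstrap filter with $L$ particles. Given all the pilots, the streams are independent i.i.d. sequences with laws $\mu_s$.

Apply (A.2) with $u=\tau/2$ to the original filter and to the ideal pilot, and apply Hoeffding's inequality to the numbers kept. Outside a negligible event, the actual pilots and streams agree with the ideal ones, and
$$e^{-\tau}\le\frac{\mathrm d\mu_s}{\mathrm d\eta_s}\le e^\tau\quad\text{for all }s.\tag{A.5}$$
Since $\mu_s\ge e^{-\Lambda}\nu$, we may also assume, outside a negligible event, that every pilot is $\varepsilon/(4\Lambda)$-dense in $\mathsf X$. From now on we work in the ideal array and condition on pilots with these two properties.

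Add dummy states at times $-1$ and $t+1$, and put $q_{t+1}(x,\cdot)=g_t(x)$ and $\beta_{t+1}(\cdot,j)=\mathcal W_t^j$. Define $r_0\equiv1$ and
$$r_s(x,y):=e^{-4\Lambda}\,\frac{q_s(x,y)}{\eta_{s-1}^Lq_s(y)},\qquad s\in[t+1].$$
Then $r_s$ takes values in $[b,1]$, with $b=e^{-8\Lambda}$, and $\log r_s$ is $2\Lambda$-Lipschitz in each variable. The sampler can evaluate $r_s$ at particles, because
$$r_s(\xi_{s-1}^j,\xi_s^i)=\frac{e^{-4\Lambda}L\,\beta_s(i,j)}{\sum_{j'\in\mathcal P_{s-1}}\beta_s(i,j')}.$$
Moreover, $\pi\propto\prod_{s=0}^{t+1}r_s\cdot\bigotimes_{s=0}^t\mu_s$. For $-1\le s_0<s_1\le t+1$, the law under $\pi$ of the intermediate states given $x_{s_0}$ and $x_{s_1}$ is therefore the *bridge*
$$\propto\prod_{s=s_0+1}^{s_1}r_s(x_{s-1},x_s)\prod_{s=s_0+1}^{s_1-1}\mu_s(\mathrm dx_s).\tag{A.6}$$

Divide the $k$ trajectories into $\ell$ groups according to their index modulo $\ell$. Split each stream in advance into disjoint portions. One portion, of size $\lfloor\tau N\rfloor$, is reserved for Step 2. Each group receives three further portions, of sizes $n$, $n'$ and $n'$, where
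$$n=\lfloor(1-8\tau)N/\ell\rfloor,\qquad n'=\lfloor\tau N/\ell\rfloor.$$
The total is at most $(1-5\tau)N$. In the analysis we extend each portion to an independent infinite sequence, and we bound the probability that its allotted size is exceeded.

**Step 2: skeletons.** For each $j$, draw the states $X_s^j$ with $s\equiv j\pmod\ell$, from left to right. To draw such a state, apply Lemma B.1 to the bridge between the preceding one (or time $-1$) and time $t+1$. The resulting skeletons are independent, and each has exactly its law under $\pi$.

Let $Y_{j,s'}$ be the variable of Lemma B.1 associated with $X_{s'}^j$. The number $U_s$ of elements taken from stream $s$ satisfies
$$U_s\le\sum_{j,s'}Y_{j,s'}\mathbf 1\{Y_{j,s'}\ge|s-s'|\}.$$
Conditionally on the earlier calls, each such variable $Y$ satisfies
$$\mathbb E\exp\big(\tfrac\vartheta2Y\mathbf 1\{Y\ge i\}\big)\le1+2e^{-\vartheta i/2}.$$
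There are at most $N/\ell+1$ calls at each time $s'$. Hence
$$\mathbb Ee^{\vartheta U_s/2}\le e^{C_0(N/\ell+1)},\qquad C_0:=2\sum_{i\in\mathbb Z}e^{-\vartheta|i|/2}.$$
Fix an integer $\ell\ge\max\{2,4C_0/(\vartheta\tau)\}$. By Markov's inequality and a union bound, the event $\max_sU_s>\tau N$ is negligible.

Given the skeletons, the missing pieces should be independent bridges. There are at most $\ell(t+2)$ pairs consisting of a group and one of its gaps, and different pairs use different portions. It is thus enough to fill one such gap with an error, averaged over the endpoints, of at most $Ce^{-cN}$.

Fix a group, of size $k'\le\alpha N/\ell+1$, and a gap $(s_0,s_1)$. Then $s_1-s_0\le\ell$. The $k'$ pairs of endpoints are i.i.d., and we call the corresponding bridges $\pi^1,\dots,\pi^{k'}$.

**Step 3: cells.** Set $\varepsilon'=\tau b^\ell/4$ and $\varepsilon=\varepsilon'/(5\ell)$. Let $d_s(x,x')$ be the maximum of
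$$|\log r_s(z,x)-\log r_s(z,x')|\quad\text{and}\quad|\log r_{s+1}(x,z')-\log r_{s+1}(x',z')|$$
over pilot points $z$ at time $s-1$ and $z'$ at time $s+1$, with the dummy states used at the two ends. This pseudometric satisfies $d_s\le2\Lambda d$, and the sampler can evaluate it at particles.

Choose greedily a maximal subset of $\mathcal P_s$ whose points are at mutual $d_s$-distance greater than $\varepsilon$, and call these points centres. Partition $\mathsf X$ into cells according to the nearest centre, breaking ties by index.

Each cell contains the $d$-ball of radius $\varepsilon/(4\Lambda)$ around its centre. By (A1), its $\mu_s$-mass is therefore at least a constant $p_0>0$, and there are at most $1/p_0$ cells. By density of the pilots, every point is within $d_s$-distance $3\varepsilon/2$ of its centre. For the same reason, letting $z,z'$ range over all of $\mathsf X$ increases $d_s$ by at most $\varepsilon$. Replacing one argument of $r_s$ by its centre thus changes $\log r_s$ by at most $5\varepsilon/2$.

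Let $F^j$ be the product of the $r_s$ in (A.6) for the $j$th pair of endpoints. Let $\bar F^j$ be the same product with the interior states replaced by their centres, and let $\bar\pi^j\propto\bar F^j\bigotimes_s\mu_s$. Then
$$|\log F^j-\log\bar F^j|\le\varepsilon',\qquad\bar\pi^j\le e^{2\varepsilon'}\pi^j\le e^\tau\pi^j.\tag{A.7}$$
The *label* $\lambda$ of a bridge is the sequence of cells that it visits. Its law under $\bar\pi^j$ is
$$p^j(\lambda)\propto\bar F^j(\lambda)\prod_s\mu_s(\lambda_s).$$
Given the label, the states are independent with laws $\mu_s(\cdot\mid\lambda_s)$.

**Step 4: labels.** Omit one cell at each interior time, and let $\chi(\lambda)\in\{0,1\}^D$ be the vector of indicators of the remaining cells. Here $D\le\ell/p_0$. If $D=0$, there is only one label and $k'\le n$, so we may go directly to the last paragraph of this step.

Let $S\in\mathbb Z^D$ be the vector of cell counts in the portions of size $n$. It is a sum of $n$ i.i.d. copies of $\chi$ under $\bigotimes_s\mu_s$. Given the endpoints, let $T=\sum_j\chi(\lambda^j)$, with independent $\lambda^j\sim p^j$.

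*Comparison of $S$ and $T$.* For $a\in\mathbb R^D$, the function $a\cdot\chi$ is of the form $\sum_sa_s(x_s)$, where $a_s$ vanishes on the omitted cell. We have
$$\mathbb V(a\cdot S)=n\sum_s\mathbb V_{\mu_s}(a_s)\ge np_0^2|a|^2.$$
Averaging over the endpoints, and using (A.1), (A.7), the law of total variance, (4.1) and (A.5), we also have
$$\mathbb E\sum_j\mathbb V_{\bar\pi^j}(a\cdot\chi)\le k'e^\tau\,\mathbb V_\pi(a\cdot\chi)\le k'e^{2\tau}\kappa_t\sum_s\mathbb V_{\mu_s}(a_s).$$
By (A.3), $k'e^{2\tau}\kappa_t\le(1-\delta/2)n$ for large $N$.

Similarly, consider any cell $A$ at time $s$, omitted or not. The mean number of labels that use it is at most $k'e^{2\tau}w_t^*\mu_s(A)\le(1-\delta/2)n\mu_s(A)$, while the mean number of available elements is $n\mu_s(A)$. Call the difference between these two counts the *surplus* of $A$.

Given the endpoints, the mean and covariance of $T$ are sums of bounded functions of i.i.d. pairs. By Hoeffding's inequality, there is $\gamma>0$ such that, except for a set of endpoints of probability at most $Ce^{-cN}$,
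$$\mathrm{Cov}\,S-\mathrm{Cov}\,T\succeq2\gamma N\,\mathrm{Id},\qquad\text{every mean surplus is at least }2\gamma N.\tag{A.8}$$
Fix such endpoints. Decrease $\gamma$, if necessary, so that $\gamma\le(p_0/2)^\ell$ and $n\ge\gamma N$.

*The sampling rule.* The sampler does not know the masses of the cells. It estimates them by their frequencies in the first portions of size $n'$. Let $\hat p^j$, $\hat P$ and $\hat Q$ be the laws of $\lambda^j$, $S$ and $T$ computed with these estimates. When the estimates are positive, there is $\theta\in\mathbb R^D$ such that the true laws are
$$p^j(\lambda)\propto e^{\theta\cdot\chi(\lambda)}\hat p^j(\lambda),\qquad\mathbb P(S=v)=\frac{e^{\theta\cdot v}\hat P(v)}{Z},\qquad Z:=\sum_ve^{\theta\cdot v}\hat P(v).\tag{A.9}$$
For any constant $\theta_1>0$, with probability at least $1-Ce^{-cN}$, all estimated masses exceed $p_0/2$ and $|\theta|_1\le\theta_1$. We condition on such estimates.

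The tilt changes each entry of the mean and covariance of a summand by $O(\theta_1)$. For small $\theta_1$, (A.8) therefore holds for the estimated laws with $\gamma$ in place of $2\gamma$. Lemma B.2 then provides a function $R\ge0$, determined by the estimates, such that
$$\sum_v|\hat P(v)-\hat Q*R(v)|\le C_1e^{-c_1N}.\tag{A.10}$$
The constants $c_1,C_1$ do not depend on $\theta_1$, so we may also require that $\theta_1\le c_1/8$.

The sampler now observes $S$ and draws the labels with probability proportional to
$$\prod_j\hat p^j(\lambda^j)\;R\Big(S-\sum_j\chi(\lambda^j)\Big).\tag{A.11}$$

*Its accuracy.* Consider the nonnegative measure
$$M(\lambda^{1:k'},v):=\frac{e^{\theta\cdot v}}Z\prod_j\hat p^j(\lambda^j)\;R\Big(v-\sum_j\chi(\lambda^j)\Big).$$
It has three properties.

- Its conditional law given $v=S$ is (A.11).
- Its $v$-marginal is within $C_1e^{-c_1N/2}$, in $\ell^1$, of the true law of $S$. Indeed, $|v|_\infty\le3N$ on the supports of $\hat P$ and $\hat Q*R$, so $e^{\theta\cdot v}/Z\le e^{4\theta_1N}$ there, and (A.9) and (A.10) apply.
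- Its marginal in the labels is proportional to $\prod_j\hat p^j(\lambda^j)e^{\theta\cdot\chi(\lambda^j)}$, as one sees by translating $v$. It is thus proportional to $\bigotimes_jp^j$.

It follows that the sampled labels are within $Ce^{-cN}$ of $\bigotimes_jp^j$. By the support property in Lemma B.2, every surplus is within $\gamma N$ of its estimated mean, and so it is nonnegative.

At each interior time, give each trajectory the first unused element of the required cell. Conditionally on the cells of all the elements and on the labels, the selected elements are independent with laws $\mu_s(\cdot\mid\lambda_s^j)$. The resulting bridges are therefore within $Ce^{-cN}$ of $\bigotimes_j\bar\pi^j$.

**Step 5: correction.** Accept the $j$th bridge with probability $e^{-\varepsilon'}F^j/\bar F^j$, which lies in $[1-2\varepsilon',1]$. If it is rejected, draw a new bridge from (A.6) by plain rejection sampling, using the remaining portions of size $n'$. This operation maps $\bigotimes_j\bar\pi^j$ exactly to $\bigotimes_j\pi^j$.

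Each trial of plain rejection uses one element per stream and succeeds with probability at least $b^\ell$. The number of trials is therefore dominated by a sum of $k'$ i.i.d. variables with exponential tails and mean $2\varepsilon'b^{-\ell}=\tau/2$. It exceeds $n'$ with probability at most $Ce^{-cN}$. This proves (i).

**Proof of (ii).** An informed selection knows the masses of the cells, so in Step 4 it can draw the labels directly from $\bigotimes_jp^j$. The bound on the mean surpluses used only $\alpha w_t^*\le1-\delta$. By Hoeffding's inequality, all surpluses are then nonnegative except with probability at most $Ce^{-cN}$. The other steps are unchanged. $\square$

### A.4. Proof of Theorem 4.3

(i) Let $F_{\mathcal N}$ be the standard Gaussian distribution function. Since
$$\tfrac12\|\mathcal N(0,1)-\mathcal N(0,\alpha\kappa_t)\|=\max_{x>0}\big\{F_{\mathcal N}(x\sqrt{\alpha\kappa_t})-F_{\mathcal N}(x)\big\},$$
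and since Lipschitz functions are dense in $L^2$, we can choose Lipschitz functions $a_s$ and $h>0$ such that
$$F_{\mathcal N}\big(\tfrac h2\sqrt{\alpha\mathcal J}\big)-F_{\mathcal N}\big(\tfrac h2\sqrt{\mathcal I}\big)>c_0,\qquad\mathcal I:=\sum_s\mathbb V_{\eta_s}(a_s),\quad\mathcal J:=\mathbb V_\pi(a^\oplus).\tag{A.12}$$

Define $\mathfrak m_\theta$ by $m_0^\theta\propto m_0e^{\theta a_0}$, $g_t^\theta=g_t$ and
$$q_s^\theta(x,y)=q_s(x,y)e^{\theta a_s(y)},\qquad g_{s-1}^\theta(x)=\int q_s^\theta(x,y)\,\nu(\mathrm dy),\qquad m_s^\theta=\frac{q_s^\theta}{g_{s-1}^\theta}.$$
The logarithms in (A2) change by $O(\theta)$ in the uniform and Lipschitz norms. For small $\theta_0$ and $|\theta|<\theta_0$, the model $\mathfrak m_\theta$ thus lies in $\mathfrak M_t(\Lambda)$. By continuity, we may also assume that its quantities $\mathcal I(\theta)$ and $\mathcal J(\theta)$ satisfy (A.12). Its smoothing distribution is $\pi_\theta\propto e^{\theta a^\oplus}\pi$.

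The factor $e^{\theta a_s(y)}$ cancels in (3.1). A backward sampler therefore acts on the particles through a Markov kernel that does not depend on $\theta$. Let $\mathbb P_\theta^N$ be the law of the particles, and put $\theta'=\theta+h/\sqrt N$. Markov kernels contract total variation, so
$$\mathcal E_N(\theta)+\mathcal E_N(\theta')\ge\|\pi_\theta^{\otimes k}-\pi_{\theta'}^{\otimes k}\|-\|\mathbb P_\theta^N-\mathbb P_{\theta'}^N\|.\tag{A.13}$$

Let $\zeta_s$ be the conditional law of a particle at time $s$ given the past, under $\mathfrak m_\theta$. Passing to $\theta'$ tilts $\zeta_s$ by $e^{ha_s/\sqrt N}$. Hence
$$\log\frac{\mathrm d\mathbb P_{\theta'}^N}{\mathrm d\mathbb P_\theta^N}=\frac h{\sqrt N}\sum_{s,i}\big\{a_s(\xi_s^i)-\zeta_s(a_s)\big\}-\frac{h^2}2\sum_s\mathbb V_{\zeta_s}(a_s)+O(N^{-1/2}).$$
The sum of variances converges in probability to $\mathcal I(\theta)$. By the martingale central limit theorem, this log-likelihood ratio converges in law to $\mathcal N(-h^2\mathcal I(\theta)/2,\,h^2\mathcal I(\theta))$. The identity $\|P-P'\|=\mathbb E_P(1-\mathrm dP'/\mathrm dP)_+$ then gives
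$$\|\mathbb P_\theta^N-\mathbb P_{\theta'}^N\|\longrightarrow2F_{\mathcal N}\big(\tfrac h2\sqrt{\mathcal I(\theta)}\big)-1.$$
The same calculation applies to $\pi_\theta^{\otimes k}$, with $\alpha\mathcal J(\theta)$ in place of $\mathcal I(\theta)$. For each $\theta$, the right-hand side of (A.13) therefore exceeds $2c_0$ for all large $N$.

Each $\mathcal E_N$ is continuous in $\theta$. Let $A_n$ be the measurable set of $\theta\in(-\theta_0,\theta_0)$ such that, for all $N\ge n$,
$$\mathcal E_N(\theta)<c_0\quad\text{and}\quad\mathcal E_N(\theta+h/\sqrt N)>c_0.$$
We have shown that $\{\limsup_N\mathcal E_N<c_0\}\subset\bigcup_nA_n$. By its definition, $A_n$ is disjoint from its translate by $h/\sqrt N$ for every $N\ge n$. Translation is continuous in $L^1(\mathbb R)$, so $A_n$ has measure zero.

(ii) There are a time $s$ and an open set $O$ such that $\alpha\pi_s(O)>\eta_s(O)$. Count the distinct points of $O$ among the $k$ states at time $s$, and divide by $N$. Under $\pi^{\otimes k}$, this quantity converges in probability to $\alpha\pi_s(O)$. For any selection, it is at most $\eta_s^N(O)$, which converges to $\eta_s(O)$. $\square$

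### A.5. Proofs of Propositions 5.1 and 5.3

*Proof of Proposition 5.1.* Define $\mathsf A:\bigoplus_sL^2(\eta_s)\to L^2(\pi)$ by $\mathsf Aa=a^\oplus-\pi(a^\oplus)$. Then $\kappa_t=\|\mathsf A\|^2$. The adjoint is given by
$$(\mathsf A^*h)_s=w_s\,\mathbb E_\pi[h-\pi(h)\mid X_s=\cdot\,],$$
so $\|\mathsf A^*h\|^2=\mathcal V_t^{\rm FFBS}(h)$. The result follows from $\|\mathsf A\|=\|\mathsf A^*\|$ and the density of bounded functions. $\square$

*Proof of Proposition 5.3.* The particles are almost surely distinct, so $\kappa_t^N$ is the supremum in (4.1) with $(\pi,\eta_s)$ replaced by $(\pi^N,\eta_s^N)$. The density of $\pi$ with respect to $\bigotimes_s\eta_s$ is
$$F(x_{0:t})=\frac{g_t(x_t)}{\eta_t(g_t)}\prod_{s=1}^t\frac{q_s(x_{s-1},x_s)}{\eta_{s-1}q_s(x_s)}.$$
The density of $\pi^N$ with respect to $\bigotimes_s\eta_s^N$ is given by the same formula with $\eta_s^N$ in place of $\eta_s$. By (A.2), it converges uniformly to $F$ in probability.

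Fix $\epsilon>0$. Choose a finite partition of $\mathsf X$ into cells of positive measure, and a function $\bar F$, constant on products of cells, such that $|\log(F/\bar F)|\le\epsilon$. Replace both densities by $\bar F$ and renormalize. By (A.1), with probability tending to one, this changes both suprema by a factor $e^{O(\epsilon)}$.

Consider now any law $P\propto\bar F\bigotimes_s\mu_s$, and the ratio (4.1) for $(P,\mu_s)$. The numerator and denominator split into between-cell and within-cell parts. The within-cell parts are
$$\sum_{s,A}P_s(A)v_{s,A}\quad\text{and}\quad\sum_{s,A}\mu_s(A)v_{s,A},$$
where $v_{s,A}$ is the variance of $a_s$ under $\mu_s(\cdot\mid A)$. If none of these conditional laws is a point mass, the supremum is therefore the larger of $\max_{s,A}P_s(A)/\mu_s(A)$ and the supremum over functions constant on cells. This is a continuous function of the positive masses of the cells.

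The empirical masses converge, and every cell contains at least two particles with probability tending to one. Letting $N\to\infty$ and then $\epsilon\to0$ completes the proof. $\square$

## Appendix B. Technical results

### B.1. Local exact simulation

**Lemma B.1.** *Consider a bridge (A.6) with $b\le r_j\le1$, where $b>0$, and an interior time $s$. The marginal at time $s$ can be simulated exactly from uniform variables, draws from the $\mu_j$ and evaluations of the $r_j$. Moreover, there is a random variable $Y$ that bounds both the total number of draws and the distance $|j-s|$ for every $\mu_j$ used, and*
$$\mathbb Ee^{\vartheta Y}\le2$$
*for some $\vartheta>0$ depending only on $b$.*

*Proof.* Put $\psi_{s_0}=\delta_{x_{s_0}}$ and $\psi_j(\mathrm dy)\propto\psi_{j-1}r_j(y)\,\mu_j(\mathrm dy)$. We first describe a recursive routine that samples from $\psi_s$. Fix an integer $J\ge1$ such that $(1-b)^J/b\le1/2$. If $s-s_0\le J$, use plain rejection from a product of the $\mu_j$, with acceptance probability at least $b^J$.

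Otherwise, for $j\in[s-J+1:s]$, let $\sigma_j$ be the first marginal of the law proportional to
$$\mu_j(\mathrm dx_j)\prod_{i=j+1}^sr_i(x_{i-1},x_i)\,\mu_i(\mathrm dx_i).$$
It too can be sampled by plain rejection, with acceptance probability at least $b^J$. The measure $\psi_s$ is the final law of the Markov chain $X_{s-J},\dots,X_s$ with initial law and transitions proportional to
$$\psi_{s-J}(\mathrm dx)\,\sigma_{s-J+1}\big(r_{s-J+1}(x,\cdot)\big)\qquad\text{and}\qquad r_j(x,y)\,\sigma_j(\mathrm dy).$$

Implement each transition by rejection from $\sigma_j$, and draw in advance the first uniform variable of each of these $J$ loops. If the one at time $j$ is at most $b$, the first proposal is accepted whatever the value of $X_{j-1}$, and we can start the simulation at time $j$. Only when this fails for every $j$, which has probability $(1-b)^J$, do we need $X_{s-J}$. We then draw $x\sim\psi_{s-J}$ recursively and $y\sim\sigma_{s-J+1}$, accept $x$ with probability $r_{s-J+1}(x,y)$, and repeat until acceptance. Exactness follows by induction on $s$.

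Every rejection loop stops no later than its first uniform variable below the relevant bound, $b$ or $b^J$. For each call, we can therefore bound the number of direct recursive calls by a variable $B$, and the number of its own draws plus $J$ by a variable $W$, both depending only on the uniform variables of that call. The pairs $(B,W)$ can be taken i.i.d., with exponential tails, a law depending only on $b$, and $\mathbb EB\le1/2$.

Choose $z>1$ such that $\mathbb Ez^B<z$, and then $\vartheta'>0$ such that $\mathbb E[e^{\vartheta'W}z^B]\le z$. By induction on the depth, the sum $Y'$ of the variables $W$ over the recursion tree satisfies $\mathbb Ee^{\vartheta'Y'}\le z$. This sum bounds the number of draws. It also bounds their distance from $s$, since each level of the recursion moves by $J$.

Finally, let $\psi_j'$ be the analogous measures built from the right endpoint, which are sampled by the mirrored routine. The required marginal is proportional to $\psi_s(\mathrm dx)\,\psi_{s+1}'(r_{s+1}(x,\cdot))$. Draw $x\sim\psi_s$ and $y\sim\psi_{s+1}'$ repeatedly, and accept $x$ with probability $r_{s+1}(x,y)$. The number of trials is dominated by a geometric variable. The sum $Y$ of the corresponding variables $Y'$ thus has an exponential moment bounded in terms of $b$, and decreasing the exponent gives the claim. $\square$

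### B.2. Deconvolution with exponentially small error

**Lemma B.2.** *Let $D\ge1$ and $\gamma\in(0,1)$. Let $S$ and $T$ each be a sum of at most $N$ independent $\{0,1\}^D$-valued vectors, and let $P$ and $Q$ be their laws. Assume that*

- *at least $\gamma N$ summands of $S$ take each of the values $0,e_1,\dots,e_D$ with probability at least $\gamma$;*
- $\mathrm{Cov}\,S-\mathrm{Cov}\,T\succeq\gamma N\,\mathrm{Id}$.

*Then there is an explicit function $R\ge0$ on $\mathbb Z^D$, supported in $\{v:|v-\mathbb ES+\mathbb ET|_1\le\gamma N\}$, such that*
$$\sum_v|P(v)-Q*R(v)|\le Ce^{-cN},$$
*where $c,C>0$ depend only on $D$ and $\gamma$.*

*Proof.* All constants depend only on $D$ and $\gamma$, and we may assume that $N$ is large. If $\chi$ takes values in $\{0,1\}^D$, then $|\mathbb Ee^{z\cdot\chi}-1|\le1/2$ for complex $z$ with $|z|_1\le1/3$. Taking principal logarithms summand by summand, we obtain a holomorphic function
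$$G(z):=\frac1N\big\{\log\mathbb Ee^{z\cdot S}-\log\mathbb Ee^{z\cdot T}\big\}.$$
Its derivatives of order at most three are bounded on a fixed neighbourhood of $0$. Moreover, $G(0)=0$, $\nabla G(0)=m:=(\mathbb ES-\mathbb ET)/N$ and $\nabla^2G(0)\succeq\gamma\,\mathrm{Id}$. By Taylor's formula, there is $\rho\in(0,1)$ such that, for real $|x|\le\rho$ and $y\in\Gamma:=[-\rho,\rho]^D$,
$$\nabla^2G(x)\succeq\frac\gamma2\,\mathrm{Id},\qquad\operatorname{Re}G(x+iy)\le G(x)-\frac\gamma4|y|^2.\tag{B.1}$$

*A signed solution.* Define the real function
$$\tilde R(v):=(2\pi)^{-D}\int_\Gamma e^{NG(iy)-iy\cdot v}\,\mathrm dy.$$
Since $Q$ has finite support,
$$Q*\tilde R(v)=(2\pi)^{-D}\int_\Gamma\mathbb E[e^{iy\cdot S}]\,e^{-iy\cdot v}\,\mathrm dy.$$
Each of the distinguished summands $\chi$ of $S$ satisfies $|\mathbb Ee^{iy\cdot\chi}|^2\le1-2\gamma^2(1-\cos y_j)$ for every $j$. Hence $|\mathbb Ee^{iy\cdot S}|\le e^{-cN}$ on $[-\pi,\pi]^D\setminus\Gamma$, and Fourier inversion gives
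$$\sup_v|Q*\tilde R(v)-P(v)|\le e^{-cN}.\tag{B.2}$$

*Moving the contour.* Let $|v|_\infty\le3N$, and put $f(z)=e^{NG(z)-z\cdot v}$. For real $x$, holomorphy gives
$$\frac{\mathrm d}{\mathrm du}\int_\Gamma f(ux+iy)\,\mathrm dy=-i\int_\Gamma x\cdot\nabla_y\big[f(ux+iy)\big]\,\mathrm dy,$$
and the right-hand side is an integral over $\partial\Gamma$. For $u\in[0,1]$ and $y\in\partial\Gamma$, (B.1) bounds $|f(ux+iy)|$ by $\exp\{N(C|x|-\gamma\rho^2/4)\}$. There is therefore $\rho_1\in(0,\rho)$ such that, uniformly for $|x|\le\rho_1$,
$$\tilde R(v)=(2\pi)^{-D}\int_\Gamma f(x+iy)\,\mathrm dy+O(e^{-cN}).\tag{B.3}$$
Fix $0<\rho_2<\min\{\gamma\rho_1/4,\,\gamma/\sqrt D\}$.

*Points far from the mean.* Suppose that $|v/N-m|>\rho_2$. Take $x$ in the direction of $v/N-m$, of a small constant length $u$. Then
$$G(x)-x\cdot v/N\le-u\rho_2+Cu^2\le-c.$$
By (B.1) and (B.3), $|\tilde R(v)|\le Ce^{-cN}$.

*Points near the mean.* Suppose that $|v/N-m|\le\rho_2$. The function $x\mapsto G(x)-x\cdot v/N$ vanishes at $0$, and on the sphere $|x|=\rho_1$ it is at least $-\rho_1\rho_2+\gamma\rho_1^2/4>0$. It thus has an interior minimizer $x$, at which $\nabla G(x)=v/N$. For this $x$, the integral in (B.3) equals
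$$f(x)\,N^{-D/2}\int_{\sqrt N\,\Gamma}\exp\Big\{N\Big[G\big(x+\tfrac{iy}{\sqrt N}\big)-G(x)-\tfrac{iy}{\sqrt N}\cdot\nabla G(x)\Big]\Big\}\,\mathrm dy.$$
By (B.1), the integrand is bounded in modulus by $e^{-\gamma|y|^2/4}$. Its exponent is
$$-\tfrac12\,y^\top\nabla^2G(x)\,y+O(|y|^3/\sqrt N).$$
The integral, which is real by symmetry, is therefore $(2\pi)^{D/2}\det(\nabla^2G(x))^{-1/2}+o(1)$, uniformly. Since the Hessian is bounded, the integral is positive for large $N$. As $f(x)>0$, (B.3) gives $\tilde R(v)\ge-Ce^{-cN}$.

*Conclusion.* Set
$$R(v):=\max\{\tilde R(v),0\}\,\mathbf 1\{|v/N-m|\le\rho_2\}.$$
This function has the required support, and $|R-\tilde R|\le Ce^{-cN}$ on $[-3N,3N]^D$. The law $Q$ is supported in $[0,N]^D$, and both $P$ and $Q*R$ are supported in $[-2N,3N]^D$. On this last box, (B.2) gives $|P-Q*R|\le Ce^{-cN}$. Summing over its $(5N+1)^D$ points and decreasing $c$ completes the proof. $\square$
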